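# The Exact Worth of Overparameterization in Model Compression: From Optimal Brain Surgeon to a Sparse Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a large model usually works better than training a small one, yet the measured advantage levels off as the large model grows. We compute this advantage exactly for linear models with inverse-Wishart covariance, a family that contains random features with an $i^{-2}$ spectrum. With unlimited data, a model trained from scratch on $s$ such features has risk $1/s$. We prove that iterative magnitude pruning and Optimal Brain Surgeon, started from any width $p\gg s$, make $s$ weights as good as $(4.311\ldots)\,s$ weights trained from scratch. We also prove that no adaptive rule based on weights and saliencies does better, whatever its schedule. Both facts follow from a distributional characterization of the whole prune-and-retrain path and a comparison principle, which hold for general trained weights and any strength of correlation. One-shot magnitude pruning gains at most a factor $1.94$, and nothing at infinite width. The ceiling is algorithmic: when the large model interpolates a suitable number $n\ll p$ of samples, one round of pruning and retraining on the same data gains an unbounded factor.

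## 1 Introduction

A small model can be trained from scratch, or it can be cut out of a larger one. Chang, Li, Oymak and Thrampoulidis (2021) asked which is better. They fixed the number of nonzero weights, let the original model grow, and found regimes in which the pruned model keeps improving. Their theorem covers one round of pruning with uncorrelated features. For retraining they give a heuristic prediction, and they leave Optimal Brain Surgeon for future study.

Large experiments have since sharpened the question. Frantar et al. (2024) report that Transformers pruned to densities $1/2$, $1/4$ and $1/8$ match dense models with about $1.6$, $2.2$ and $2.6$ times as many nonzeros. In their fitted law, pruning leaves the scaling exponent unchanged and its benefit saturates. This paper addresses three questions in a solvable model: *How much is unlimited width worth to a pruned model? Could a cleverer pruning rule extract more? Does interpolating the data change the answer?*

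**Contributions:** The *gain* of a pruned model is the factor by which a model trained from scratch must be larger to match it.

**(a) An exact scaling law.** For power-law random features, the gain of iterative magnitude pruning (IMP) and Optimal Brain Surgeon (OBS) is monotone in the initial width and converges to
$$3+2\bar\Phi(1)/\varphi(1)=4.311\ldots,$$
where $\varphi$ and $\bar\Phi$ are the standard normal density and tail (Theorem 2).

**(b) Optimality of greedy pruning.** We give a distributional characterization (DC) of the weights along the entire path, with retraining after every removal. IMP and OBS are asymptotically optimal, at every sparsity, among all rules that adapt to past and present weights and saliencies (Theorem 1). Thus $4.311\ldots$ is a ceiling for this whole class. When each feature feeds $q$ outputs and is removed from all of them, the ceiling falls to $1+O(q^{-1/2})$ (Proposition 1).

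**(c) An unbounded benefit of interpolation.** For the train→prune→retrain algorithm of Chang et al., with the data reused, we find the risk in closed form when $s\ll n\ll p$. Its gain can grow like $\sqrt{\log(p/s)}$, so it eventually beats every rule in (b), although those rules have unlimited data (Theorem 3).

All results concern linear models with inverse-Wishart covariance. Parts (a) and (b) use the population loss, and (a) extends to $n\gg p^3$ samples.

### 1.1 Prior Art

**Pruning algorithms:** OBS is due to Hassibi and Stork (1993) and underlies current post-training compression (Frantar and Alistarh 2022). IMP is the procedure behind lottery tickets (Frankle and Carbin 2019). Its error follows empirical scaling laws (Rosenfeld et al. 2021), and Paul et al. (2022) observed that retraining replenishes the supply of small weights. Liu et al. (2019) found that structured pruning often does no better than training from scratch.

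**Guarantees:** Closest to us are Chang et al. (2021) and Li et al. (2020), who give high-dimensional formulas for one round. For many rounds, Elesedy, Kanade and Teh (2020) and Ament and Gomes (2021) give sufficient conditions for recovering a sparse signal, and Xie et al. (2021) study IMP on random features. These works do not identify the limiting risk of iterative pruning or bound what other adaptive rules can achieve.

**Models and methods:** Power-law random features are a standard model of neural scaling (Maloney, Roberts and Sully 2022). Inverse-Wishart regression with arbitrarily many features goes back to Dawid (1988), and Assiotis (2019) describes the spectrum of its complex analogue. Our proof uses ideas from particle systems with selection: comparison of integrated profiles (Carinci et al. 2016), and weak formulations that avoid regularity of the free boundary (Atar 2020). Tang and Tsai (2018) prove optimality of a greedy strategy in a different Brownian control problem. In our system the removals themselves generate the noise, which calls for a different comparison principle.

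## 2 Problem Setup

We write $W_d(m,\Psi)$ for the $d\times d$ Wishart law with $m$ degrees of freedom and scale $\Psi$, and $W_d(m)=W_d(m,I)$. "Wpa 1" means with probability approaching one, and $X\simeq Y$ means $X/Y\to1$ in probability. Constants $C$ may change from line to line.

**Data:** The features $x\in\mathbb R^p$ have second-moment matrix $\Sigma$. The risk is
$$\mathcal L(\beta)=\mathbb E(y-x^T\beta)^2=\mathcal L_p+(\beta-\beta^\star)^T\Sigma(\beta-\beta^\star).$$
Until Section 4.3, training and retraining minimize $\mathcal L$ itself, so only second moments matter.

**Pruning algorithm:** Start from $S_p=\{1,\dots,p\}$. At size $k$, let $\beta^{(k)}$ minimize $\mathcal L$ over the support $S_k$, let $\mathcal L_k$ be its risk, and let $G^{(k)}=(\Sigma_{S_kS_k})^{-1}$. Remove an index $j=j_k$ and retrain. The result is (Hassibi and Stork 1993)
$$\mathcal L_{k-1}=\mathcal L_k+\frac{\beta_j^2}{G_{jj}},\qquad \beta_i\leftarrow\beta_i-\beta_j\frac{G_{ij}}{G_{jj}},\qquad G_{ii'}\leftarrow G_{ii'}-\frac{G_{ij}G_{ji'}}{G_{jj}}.\tag{1}$$

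**Pruning strategies:** IMP removes the smallest $|\beta_j|$. OBS removes the smallest saliency $\beta_j^2/G_{jj}$. We compare them with the following class.

**Definition 1 (Admissible rule).** Let $\mathcal F_k$ be generated by:

- any side information that contains $\beta^\star$ and is independent of $\Sigma$;
- the diagonals of $G^{(l)}$ for $l\ge k$;
- the columns $G^{(l)}e_{j_l}$ already used in (1), for $l>k$.

A rule is *admissible* if each $j_k$ is $\mathcal F_k$-measurable.

Such a rule sees all past and present weights and saliencies. It may randomize, plan ahead, or prune in batches of any sizes. It may not read other entries of $\Sigma$ or restore a deleted weight.

**Assumption 1.** $\Sigma^{-1}\sim W_p(p+\nu)$ for an integer $\nu\ge0$, independently of $(\beta^\star,\mathcal L_p)$.

The parameter $\nu$ sets the strength of correlation. For $\nu\gg p$, the matrix $\Sigma$ is nearly a multiple of the identity. For bounded $\nu$, its spectrum is a power law.

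## 3 Motivating Examples

### 3.1 Power-Law Random Features

**Definition 2 (Scale-free model).** Fix $\nu\ge0$. Draw $\Omega^{-1}\sim W_{p+1}(p+1+\nu)$ and let $(y,x)\sim\mathcal N(0,\Omega)$.

This is a random feature model. Take a latent input $a\sim\mathcal N(0,\Lambda)$ in dimension $d>p$, with $\Lambda^{-1}\sim W_d(d+\nu)$. Project $a$ on $p+1$ random orthonormal directions, and use one projection as the label. By (W2) in Appendix A, this gives exactly Definition 2. By the Marchenko–Pastur law, the $i$-th largest eigenvalue of $\Lambda$ is about $4d/(\pi i)^2$ when $i$ is a small multiple of $d$.

By (W1), Assumption 1 holds, with
$$\mathcal L_p\sim1/\chi^2_{p+\nu+1},\qquad \beta^\star\mid\mathcal L_p\sim\mathcal N(0,\mathcal L_pI).\tag{2}$$
Any fixed $s$ features form the same model at width $s$. Training from scratch therefore has risk $\simeq1/s$, and an $s$-sparse model of risk $\mathcal L$ has gain $1/(s\mathcal L)$.

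### 3.2 One-Shot Pruning and the Benefit of Retraining

**Lemma 1.** Under Assumption 1, delete a set $D$ of $p-s$ weights chosen as a function of $\beta^\star$. The increase in risk is distributed as $\|\beta^\star_D\|^2/\chi^2_{\nu+1}$ without retraining, and as $\|\beta_D^\star\|^2/\chi^2_{s+\nu+1}$ with retraining.

So retraining matters more as correlation grows. Now keep the $s$ largest weights in the scale-free model, with $s/p\to\alpha=2\bar\Phi(t)$. By (2), $\|\beta_D^\star\|^2\to1-\alpha-2t\varphi(t)$, and after retraining
$$s\mathcal L\xrightarrow{P}1-2t\varphi(t).$$
The gain peaks at $1.937\ldots$ when $t=1$, that is, $p\approx3.15s$. It returns to $1$ as $p/s\to\infty$. With unlimited data, a very wide model is useful to magnitude pruning only if it is pruned in stages.

## 4 Main Results

### 4.1 Distributional Characterization and Optimality

**Assumption 2.** As $s\to\infty$, we have $s/p\to\alpha\in[0,1)$ and $\nu/s\to\delta\in[0,\infty)$. Also $\|\beta^\star\|^2\to1$ in probability, and $p\|\beta^\star\|_4^4\le C$ wpa 1. If $\alpha>0$, the empirical law of $\sqrt p\,\beta^\star$ converges weakly in probability to the law of a random variable $B$.

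When $\alpha=0$, the width may grow arbitrarily fast. We use the excess risk $v=s(\mathcal L_k-\mathcal L_p)$ as time, and describe the weights by the limit $U(c,v)$ of
$$\frac1s\sum_{i\in S_k}\big(s(\beta_i^{(k)})^2-c\big)_+ .$$
Thus $-U_c(0,v)$ counts the surviving weights in units of $s$. The initial value is $U_0(c)=\mathbb E(B^2-c/\alpha)_+$ if $\alpha>0$, and $U_0(c)=\mathbb 1_{\{c=0\}}$ if $\alpha=0$. Set $T=1/\delta\in(0,\infty]$.

**Definition 3 (Asymptotic DC).** A continuous function $U:[0,\infty)\times(0,T)\to[0,1]$ is a *subsolution* if:

1. $U(\cdot,v)$ is convex and $C^1$, $U(0,v)=1-\delta v$, and $U\to0$ as $c\to\infty$, uniformly for bounded $v$;
2. $U_v\le2cU_{cc}-U_c$ in the sense of distributions on $\{c>0\}$;
3. $\limsup_{v\downarrow0}U(c,v)\le U_0(c)$ for every $c>0$.

It is a *solution* if moreover $U(c,v)\to U_0(c)$ as $v\downarrow0$, and equality holds in condition 2 on the open set
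$$\mathcal O=\{(c,v):U(\cdot,v)\text{ is not affine on }[0,c]\}.$$

**Theorem 1 (Greedy pruning is optimal).** Under Assumptions 1 and 2 there is exactly one solution $\bar U$. Let $r=\inf\{v:-\bar U_c(0,v)\le1\}$, with $\inf\emptyset=T$.

(i) Every admissible rule satisfies $s(\mathcal L_s-\mathcal L_p)\ge r-o_P(1)$.

(ii) IMP and OBS satisfy $s(\mathcal L_s-\mathcal L_p)\xrightarrow{P}r$. If $0<r<T$, then for each $c\ge0$ the fraction of their $s$ remaining weights with $s\beta_i^2>c$ converges in probability to $-\bar U_c(c,r)$.

The mechanism is that each retraining step perturbs every surviving weight independently, with variance close to the increase in risk. The weights are thus Brownian motions whose clock is the risk. Optimality is not automatic: an expensive removal spreads the other weights more, and so creates cheap removals later. The proof shows that this trade never pays, because the greedy weights stay maximal in the convex order of their squares.

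### 4.2 From DC to a Scaling Law

Define
$$R_\star=\big(3+2\bar\Phi(1)/\varphi(1)\big)^{-1}=0.2319\ldots$$

**Theorem 2 (Sparse scaling law).** Consider the scale-free model with $s\to\infty$ and $s/p\to\alpha\in[0,1)$. There is a nondecreasing function $R$ with
$$R_\star\le R(\alpha)\le R_\star+(1-R_\star)\alpha$$
such that IMP and OBS satisfy $s\mathcal L_s\xrightarrow{P}R(\alpha)$, while every admissible rule satisfies $s\mathcal L_s\ge R(\alpha)-o_P(1)$.

If $\alpha=0$, then for IMP and OBS the empirical law of $|\beta_i^{(s)}|/\sqrt{\mathcal L_s}$, $i\in S_s$, converges weakly in probability to the law with density
$$(z^2-1)\varphi(z)/\varphi(1),\qquad z>1.$$

The risk $R(\alpha)/s$ has the qualitative form fitted by Frantar et al. (2024): the dense exponent, times a factor that saturates as the density vanishes. The gains at densities $1/2$, $1/4$ and $1/8$ are at least $1.62$, $2.35$ and $3.04$. We do not claim that these constants transfer to Transformers.

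For structured pruning, let $\Omega^{-1}\sim W_{p+q}(p+q+\nu)$ and use $q$ coordinates as labels. Removing a feature deletes all $q$ of its weights. Training from scratch still has risk $\simeq1/s$ per output.

**Proposition 1 (Structured pruning).** Fix $q$ and $\nu$, and let $\mathcal L_s$ be the risk per output. Every admissible rule satisfies
$$\liminf_{s\to\infty}s\,\mathbb E\mathcal L_s\ge\big(\sqrt{1+1/q}-1/\sqrt q\big)^2\ge1-2/\sqrt q .$$

With many outputs, width is therefore worth almost nothing, in line with the experiments of Liu et al. (2019).

### 4.3 Finite Samples and the Overparameterized Regime

Now let training and retraining use the same $n$ samples $(\mathbf y,X)$ from the scale-free model.

**Theorem 3.** Let $s\to\infty$.

(i) If $n/p^3\to\infty$, then Theorem 2 holds for the test risk of rules run on the empirical loss.

(ii) Suppose $s/n\to0$ and $n/p\to0$. Keep the $s$ largest entries, in magnitude, of the interpolator $X^\dagger\mathbf y$, and retrain them by least squares. The resulting model satisfies
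$$\mathcal L\simeq\frac1n+\frac1s\cdot\frac{n}{n+2s\log(p/s)}.\tag{3}$$

The right side of (3) decreases with $p$ towards $1/n$, which is the smallest risk of any linear predictor learned from $n$ samples (see (9)). Taking $n=\lceil s\sqrt{2\log(p/s)}\rceil$ gives gain $\simeq\sqrt{\tfrac12\log(p/s)}$. This grows very slowly, but it is unbounded. Hence wide models contain supports far better than those any admissible rule finds, and the implicit regularization of the interpolator can reveal them.

## 5 Conclusions and Future Directions

In the scale-free model, the choice between training small and pruning large has an exact answer. With ample data, width is worth at most a factor $4.311\ldots$ to any admissible rule, and the two standard greedy algorithms attain it. Interpolation removes this limit.

Three problems remain open. Our proof needs the remaining Hessian to be independent of the past weights, so it does not cover spectral exponents other than $2$. It also does not cover iterative pruning with $n$ comparable to $p$. Finally, Theorem 3 suggests that a well-chosen weight decay schedule could make iterative pruning much stronger.

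## Organization of the Supplementary Material

Appendix A recalls Wishart identities and proves Lemma 1. Appendix B proves Theorem 1. Appendix C proves Theorem 2 and Proposition 1. Appendix D proves Theorem 3.

## A Useful Facts about Wishart Matrices

Let $W\sim W_d(m,\Psi)$ with $m\ge d$. We use two standard facts (Muirhead 1982, §3.2).

**(W1)** Split the indices into blocks of sizes $d_1$ and $d_2$. Then $W_{11}\sim W_{d_1}(m,\Psi_{11})$. The Schur complement $W_{22\cdot1}\sim W_{d_2}(m-d_1,\Psi_{22\cdot1})$ is independent of $(W_{11},W_{21})$. Given $W_{11}$, the matrix $W_{21}W_{11}^{-1}$ is Gaussian with mean $\Psi_{21}\Psi_{11}^{-1}$ and covariance $\Psi_{22\cdot1}\otimes W_{11}^{-1}$.

**(W2)** If $M$ is a fixed $k\times d$ matrix of rank $k$, then
$$(MW^{-1}M^T)^{-1}\sim W_k\big(m-d+k,\,(M\Psi^{-1}M^T)^{-1}\big).$$
In particular, $z^TW^{-1}z\sim z^T\Psi^{-1}z/\chi^2_{m-d+1}$ for a fixed vector $z$.

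Suppose $W^{-1}$ is the second-moment matrix of labels (block 1) and features (block 2). Then the least-squares weights are $-W_{21}W_{11}^{-1}$, the residual covariance is $W_{11}^{-1}$, and $\Sigma^{-1}=W_{22\cdot1}$. This gives (2).

**Proof of Lemma 1.** The two increases in risk are $\beta_D^{\star T}\Sigma_{DD}\beta^\star_D$ and $\beta_D^{\star T}(G^{(p)}_{DD})^{-1}\beta_D^\star$. Apply (W2) to $G^{(p)}\sim W_p(p+\nu)$ and to $G^{(p)}_{DD}\sim W_{p-s}(p+\nu)$. ∎

## B Proof of Theorem 1

Fix an admissible rule and continue it below size $s$ in any admissible way. IMP and OBS continue unchanged. Write
$$b_k=\beta^{(k)}_{j_k},\qquad\Delta_k=\mathcal L_{k-1}-\mathcal L_k,\qquad\rho_i^{(k)}=G^{(k)}_{ii}/(k+\nu).$$

### B.1 The law of one step

**Lemma 2.** Let $m=k+\nu$. For $i\in S_{k-1}$,
$$\beta_i^{(k-1)}=\beta_i^{(k)}+\sqrt{\Delta_k\rho_i^{(k)}}\,\zeta_i,\qquad\rho_i^{(k-1)}=\rho_i^{(k)}\,\frac{m-\zeta_i^2}{m-1}.$$
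Given $\mathcal F_k$, the $\zeta_i$ are i.i.d., each distributed as $\sqrt m$ times a coordinate of a uniform unit vector in $\mathbb R^m$. Moreover, wpa 1,
$$|\rho_i^{(k)}-1|\le Ck^{-1/4}\quad\text{for all }k\ge\sqrt s\text{ and }i\in S_k.\tag{4}$$

**Proof.** We claim that, given $\mathcal F_k$, the matrix $G^{(k)}$ is distributed as the Gram matrix of independent vectors $N_i\in\mathbb R^m$ with uniform directions and squared lengths $G_{ii}^{(k)}$. For $k=p$ this follows from Assumption 1.

The update (1) projects each $N_i$ onto $N_j^\perp$ and reveals $\langle N_i,N_j\rangle$. Given $N_j$ and these inner products, the projections have known lengths and independent uniform directions in $N_j^\perp$. This proves the claim by induction. Take $\zeta_i$ to be $\sqrt m$ times the cosine of the angle between $N_i$ and $N_j$, up to a common $\mathcal F_k$-measurable sign. The two formulas then follow from (1).

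For (4), let $k_h=\lceil2^{-h}p\rceil$ and condition on $\mathcal F_{k_h}$. For $i\in S_{k_h}$, extend its sequence of $\zeta$'s by independent copies after its removal. The product of the factors $(m-\zeta_i^2)/(m-1)$ from size $k_h$ to size $l\in[k_{h+1},k_h]$ has the law of
$$\frac{\chi^2_{l+\nu}/(l+\nu)}{\chi^2_{k_h+\nu}/(k_h+\nu)},$$
where the numerator's chi-square is a partial sum of the denominator's. It differs from $1$ by more than $k_h^{-1/4}$ with probability at most $Ce^{-\sqrt{k_h}/C}$. The same bound, with $h=0$, holds for $\rho_i^{(p)}$. Take a union bound over $i$, $l$ and $h$, and multiply the errors across scales. ∎

### B.2 A discrete Itô formula

Set $x_i=\sqrt s\,\beta_i^{(k)}$ and $v_k=s(\mathcal L_k-\mathcal L_p)$, and write
$$\langle f\rangle_k=\frac1s\sum_{i\in S_k}f(x_i,v_k).$$
A *test function* is a smooth $f(x,v)$, even in $x$, such that $f(0,\cdot)$, $f_{xx}$ and all their derivatives are bounded.

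**Lemma 3.** Fix $\varepsilon\in(0,1]$ and a test function $f$. Uniformly over $k\ge\varepsilon s$,
$$\langle f\rangle_k=\langle f\rangle_p+\sum_{l>k}s\Delta_l\big\langle f_v+\tfrac12f_{xx}\big\rangle_l-\frac1s\sum_{l>k}f(\sqrt s\,b_l,v_l)+o_P(1),\tag{5}$$
$$\sum_{l>k}b_l^2=\sum_{l>k}(l+\nu)\Delta_l+o_P(1),\qquad\|\beta^{(k)}\|^2=1-\delta v_k+o_P(1).\tag{6}$$
Also $\max_{l>\varepsilon s}s\Delta_l=o_P(1)$ and $\max_{k\ge\varepsilon s}v_k\sqrt{k/s}=O_P(1)$.

**Proof.** Call step $l>\varepsilon s$ *good* if $p\|\beta^\star\|_4^4\le C$ and, at every size $l'\ge l$, both (4) and $\|\beta^{(l')}\|^2\le2$ hold. This event lies in $\mathcal F_l$. Let $\sum'$ denote a sum over good steps. At a good step, $b_l^2\le2$ and $\Delta_l\le Cb_l^2/l$.

*Fourth moments.* Let $Q_l=\|\beta^{(l)}\|_4^4$. The $\zeta_i$ are symmetric, with $\mathbb E\zeta_i^2=1$ and $\mathbb E\zeta_i^4\le3$. So at a good step
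$$\mathbb E[Q_{l-1}\mid\mathcal F_l]\le Q_l-b_l^4+Cb_l^2/l\le Q_l-b_l^4/2+C/l^2.$$
Summing gives the first bound below. By Cauchy–Schwarz it implies $\mathbb E\sum'_{k<l\le2k}b_l^2\le C$, and summing over dyadic blocks gives the second:
$$\mathbb E{\sum_{l>k}}'b_l^4\le C/k,\qquad\mathbb E{\sum_{l>k}}'l^{-\gamma}b_l^2\le C_\gamma k^{-\gamma}\quad(\gamma>0).\tag{7}$$
These bounds do not depend on $p$.

*Taylor expansion.* Let $h=s\Delta_l$. For $i\ne j_l$, the increment of $f(x_i,v)$ has conditional mean
$$h\big(f_v+\tfrac12\rho_if_{xx}\big)(x_i,v_l)+O\big(h^2(1+x_i^2)\big).$$
Since $|f_x|\le C|x|$, its conditional variance is at most $C(hx_i^2+h^2)$. These increments are conditionally independent.

Sum over $i$, divide by $s$, replace $\rho_i$ by $1$, and restore the term $i=j_l$ in the drift. The one-step error in (5) then has conditional mean at most $C_\varepsilon(l^{-1/4}b_l^2+b_l^4)$ in absolute value. Its conditional variance is at most $Cb_l^2/l$. By (7) and Doob's inequality, (5) holds through the last good step.

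*Removing the stopping.* We have $b_l^2=(l+\nu)\rho_{j_l}\Delta_l$, so (4) and (7) give the first part of (6). Taking $f=x^2$ in (5) now yields
$$\|\beta^{(k)}\|^2=1-(\nu/s)v_k+o_P(1)$$
through the last good step. Hence wpa 1 the squared norm never exceeds $2$, and all steps $l>\varepsilon s$ are good.

Finally, $\max_l s\Delta_l\le C_\varepsilon(\sum'b_l^4)^{1/2}=o_P(1)$. By (7), $\mathbb E\sum'_{l>k}s\Delta_l\le Cs/k$. Multiplying by $\sqrt{k/s}$ and summing over dyadic $k$ proves the last claim. This also allows us to replace $\nu/s$ by $\delta$. ∎

### B.3 Limit points

We reduce to deterministic sequences. Fix a countable family of test functions that is dense among those used below, and take $\varepsilon=1,\frac12,\frac13,\dots$. Call a sequence of outcomes, one for each $s$, *regular* if Assumption 2, (4) and all the corresponding conclusions of Lemma 3 hold along it deterministically.

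Suppose a conclusion of Theorem 1 failed by a fixed margin, with probability bounded below along a subsequence. A diagonal argument would then select a regular sequence inside the failure events. It therefore suffices to prove the conclusions along a subsequence of each regular sequence.

Let $\mu_k^s=s^{-1}\sum_{i\in S_k}\delta_{|x_i|}$.

**Lemma 4.** Every regular sequence has a subsequence along which $\mu^s_k\to\mu_v$ weakly, with second moments, whenever $v_k\to v\in(0,T)$. The function
$$U(c,v)=\int(x^2-c)_+\,\mu_v(dx)$$
is a subsolution. For IMP and OBS it is a solution.

**Proof.** *Tails.* Let $\chi$ be a smooth even function with values in $[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put $f_A=x^2\chi(x/A)$. Then $|f_A''|\le Cx^2/A^2$ and $f_A\le x^4/A^2$. By (5) and (6),
$$\langle f_A\rangle_k\le C(\alpha+v_k)/A^2+o(1),\tag{8}$$
with $C$ independent of $\varepsilon$ and $A$.

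Fix $T'<T$. If $v_k\le T'$ at $k=\lceil\varepsilon s\rceil$, then
$$1-\delta T'\le4A^2\varepsilon+C(1+T')/A^2+o(1).$$
This is false for $A$ large and $\varepsilon$ small. With this $\varepsilon$, Lemma 3 covers the whole time interval $[0,T']$.

*Compactness.* On $v_k\ge u>0$, Lemma 3 bounds the mass $k/s$ by a constant $C_u$. If $f$ is a time-independent test function with $f(0)=0$, then $|f|\le Cx^2$. So (5) and (6) give
$$|\langle f\rangle_k-\langle f\rangle_{k'}|\le C_{u,f}|v_k-v_{k'}|+o(1)$$
for times in $[u,T']$. The time steps tend to zero. The Arzelà–Ascoli argument thus gives a subsequence that converges vaguely on $(0,\infty)$, locally uniformly in time, to a continuous family $\mu_v$.

*No atoms.* Let $g_t$ be the density of $\mathcal N(0,t)$, and fix $0<u<v<w$. The nonnegative function
$$f(x,t)=g_{w-t}(x-z)+g_{w-t}(x+z)$$
satisfies $f_t+\frac12f_{xx}=0$. It becomes a test function after a smooth cutoff between times $v$ and $w$. Apply (5) between times $u$ and $v$, with $w-v=\eta^2$. This gives
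$$\limsup\mu_k^s([z-\eta,z+\eta])\le C_u\,\eta/\sqrt{v-u}\qquad(z\ge0).$$
So no mass accumulates at $0$, and $\mu_v$ has a bounded density. Together with (6) and (8), this proves the stated convergence, the continuity of $U$, and condition 1.

*Initial value.* If $\alpha=0$, then (8) gives $U(c,v)\le Cv/c$. If $\alpha>0$, the mass is bounded from the start, so the equicontinuity estimate holds down to time $0$. In both cases $U(c,v)\to U_0(c)$.

*The equation.* Take $\vartheta\ge0$ in $C_c^\infty((0,\infty)\times(0,T))$, and set
$$f(x,v)=\int\vartheta(c,v)(x^2-c)_+\,dc.$$
Then $\frac12f_{xx}=\int_0^{x^2}\vartheta\,dc+2x^2\vartheta(x^2,v)$. Also $-U_c=\mu_v(x^2>c)$, and $U_{cc}$ is the image of $\mu_v$ under $x\mapsto x^2$. Passing to the limit in (5) gives
$$\iint\big[\vartheta_vU+\vartheta\,(2cU_{cc}-U_c)\big]\,dc\,dv=\lim\frac1s\sum_lf(\sqrt s\,b_l,v_l)\ge0.$$
This is condition 2.

Now let the rule be IMP or OBS, and let $(c_0,v_0)\in\mathcal O$. Then $\mu_{v_0}(x^2<c_1)>0$ for some $c_1<c_0$. By locally uniform convergence, for large $s$ some weight has $x_i^2<c_1$ at every step whose time lies in a fixed neighborhood of $v_0$. By (4), the weight removed at such a step satisfies $sb_l^2\le c_1(1+o(1))$. The right side above therefore vanishes when $\vartheta$ is supported near $(c_0,v_0)$. ∎

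### B.4 The comparison principle

**Lemma 5.** If $U$ is a subsolution and $\bar U$ is a solution, then $U\le\bar U$.

**Proof.** Fix $h,\eta>0$ and $T'$ with $T'+h<T$. On $[0,\infty)\times(0,T']$, define
$$D(c,v)=U(c,v)-\bar U(c,v+h)-\eta v,\qquad\omega(h)=\sup_{c\ge0}\big(U_0(c)-\bar U(c,h)\big).$$
Then $\omega(h)\ge\delta h$, and $\omega(h)\to0$ as $h\to0$. Indeed, $\omega(h)=\delta h$ if $\alpha=0$. If $\alpha>0$, the monotone functions $\bar U(\cdot,h)$ converge uniformly to the continuous function $U_0$.

We claim that $D\le\omega(h)$. This holds at $c=0$ and in the limit $c\to\infty$. It also holds in the limit $v\downarrow0$. To see this, let $v_n\downarrow0$ and $c_n\to c$. Then $\limsup U(c_n,v_n)\le U_0(c)$, by monotonicity and condition 3 if $c>0$, and because $U\le1$ if $c=0$.

If the claim fails, $D$ therefore attains a maximum larger than $\omega(h)$ at a point $(c_0,v_0)$ with $c_0,v_0>0$. There are two cases.

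*Case 1: $\bar U(\cdot,v_0+h)$ is affine on $[0,c_0]$.* Then $D(\cdot,v_0)$ is convex on $[0,c_0]$, so
$$D_c(c_0,v_0)\ge\frac{D(c_0,v_0)-D(0,v_0)}{c_0}>0.$$
Since $D(\cdot,v_0)$ is $C^1$, this contradicts maximality.

*Case 2: $(c_0,v_0+h)\in\mathcal O$.* Near $(c_0,v_0)$ we have $D_v-2cD_{cc}+D_c\le-\eta$ in distributions. Average $D(\lambda c,\lambda v-t)$ over $(\lambda,t)$ near $(1,0)$ against a smooth kernel. These transformations preserve the operator up to the factor $\lambda$. We obtain smooth functions that converge locally uniformly to $D$ and satisfy the inequality classically, with right side $-\eta/2$.

Add $\eta'(v-v_0)-\eta'(c-c_0)^2$ to $D$ and to its approximations. For small $\eta'>0$, the inequality persists with right side $-\eta/4$, and the maximum of the perturbed $D$ over $v\le v_0$ is strict. The approximations then have nearby maxima over $v\le v_0$. At such a point $\partial_v\ge0$, $\partial_c=0$ and $\partial_c^2\le0$, which contradicts the inequality.

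So $D\le\omega(h)$. Let $\eta\to0$ and then $h\to0$. ∎

### B.5 Completing the proof

Lemma 4, applied to IMP, gives a solution $\bar U$, and Lemma 5 shows that it is unique. Let $\bar M(v)=-\bar U_c(0,v)$. This is the limit of $k/s$ at time $v$, so it is nonincreasing.

Let $U$ be a limit point for any admissible rule. Then $U\le\bar U$, with equality at $c=0$, so $-U_c(0,v)\ge\bar M(v)$. For $v<r$, more than $s$ weights therefore remain at time $v$. This gives $\liminf v_s\ge r$, which is (i). Since $v_s$ is bounded, $r$ is finite.

For IMP and OBS, $\Delta_l\le C/l^2$, because the smallest squared weight is at most $2/l$. If $r<v<T$, at most $(1+o(1))s$ weights remain at time $v$. Removing the surplus takes time $o(1)$, so $\limsup v_s\le v$. If $r=T$, then (6) gives $\limsup v_s\le T$. In both cases $v_s\to r$. The statement about the weights follows from Lemma 4. ∎

## C Proofs of the Scaling Laws

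### C.1 Proof of Theorem 2

By (2), Assumption 2 holds with $\delta=0$ and $B\sim\mathcal N(0,1)$, and $s\mathcal L_p\to\alpha$. Theorem 1 gives convergence and optimality with $R(\alpha)=\alpha+r$.

*Infinite width.* For $x>0$, define
$$\psi(x,v)=\frac{R_\star}{\varphi(1)}\,v^{-3/2}\Big(\frac{x^2}v-1\Big)_+\varphi\Big(\frac x{\sqrt v}\Big),\qquad U^\star(c,v)=\int_0^\infty(x^2-c)_+\,\psi(x,v)\,dx.$$
Since $(z^2-1)\varphi=\varphi''$, integration by parts gives
$$\int_1^\infty(z^2-1)\varphi\,dz=\varphi(1),\qquad\int_1^\infty z^2(z^2-1)\varphi\,dz=3\varphi(1)+2\bar\Phi(1).$$
So $\psi(\cdot,v)$ has mass $R_\star/v$ and second moment $1$.

The function $\psi$ is a multiple of $(\partial_x^2g_v)_+$, the positive part of a solution of the heat equation. Hence $\frac12\psi_{xx}-\psi_v$ is a nonnegative measure carried by the curve $x^2=v$. The computation in Lemma 4 then gives condition 2 for $U^\star$, with equality on $\{c>v\}=\mathcal O$. The limits at $c=\infty$ and $v=0$ follow from $U^\star(c,v)=U^\star(c/v,1)$.

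Thus $U^\star$ is the solution for $\alpha=0$. Its mass equals $1$ at $v=R_\star$. This proves $R(0)=R_\star$ and the formula for the law of the weights.

*Monotonicity.* Let $0\le\alpha'<\alpha$. Starting at density $\alpha'$, delete a fixed set of features until $\lceil s/\alpha\rceil$ remain, and then run IMP. This rule is admissible and achieves $R(\alpha)$. Hence $R(\alpha')\le R(\alpha)$.

*Upper bound.* For $\alpha>0$, the profile $U_0$ comes from the density $2\alpha^{-3/2}\varphi(x/\sqrt\alpha)$ on $x>0$. It has the same mass and second moment as $\psi(\cdot,R_\star\alpha)$. The ratio of the latter density to the former is proportional to $(x^2-R_\star\alpha)_+e^{-\lambda x^2}$ for some $\lambda>0$. This ratio is unimodal and vanishes at both ends.

It follows that $U_0-U^\star(\cdot,R_\star\alpha)$ is convex, then concave, then convex. It vanishes with its derivative at $0$, and it tends to $0$ at infinity. It is therefore nonnegative on both convex pieces, and hence on the concave piece between them.

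So $U^\star(c,v+R_\star\alpha)$ is a subsolution for the initial value $U_0$. Lemma 5 gives $\bar M(v)\le R_\star/(v+R_\star\alpha)$, and thus $r\le R_\star(1-\alpha)$. ∎

### C.2 Proof of Proposition 1

Let $\beta_i\in\mathbb R^q$ be the weights of feature $i$, and let $\ell_k=q\mathcal L_k$ be the total risk. By (W1), the initial residual covariance $V$ satisfies $pV\to I$. Given $V$, the $\beta_i^\star$ are i.i.d. $\mathcal N(0,V)$, independently of $\Sigma$.

By Lemma 2, step $l$ adds $\sqrt{\rho_i}\,\zeta_iu_l$ to $\beta_i$ and $\|u_l\|^2$ to the total risk, where $u_l=\beta_{j_l}/\sqrt{G_{j_lj_l}}$. For each fixed unit vector $e$, Lemma 3 applies to the scalars $e^T\beta_i$. Using finitely many $e$, we get $\sum_{i\in S_k}\beta_i\beta_i^T=I+o_P(1)$, uniformly in $k\ge s$.

Fix $\eta>0$. Stop the process when this matrix has norm above $1+\eta$, when some $\rho_i$ exceeds $1+\eta$, or when a step is not good for one of the $q$ outputs. Define
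$$Y_i^{(k)}=\|\beta_i^{(k)}\|^2-\ell_p-\sum_{l>k}\rho_i^{(l)}\|u_l\|^2.$$
Before stopping, the increments of the $Y_i$ are conditionally centered. Their conditional variances sum to at most
$$4(1+\eta)^2\|u_l\|^2+Cl\|u_l\|^4.$$
By (7), the second terms have total expectation $O(s^{-2})$. Initially,
$$\mathbb E\Big[\sum_i(Y_i^{(p)})^2\,\Big|\,V\Big]=2p\operatorname{tr}V^2\le4\ell_p\quad\text{when }\|pV\|\le2.$$
Deleting an index only lowers $\sum_iY_i^2$.

Let $\mathcal E$ be the event that $\|pV\|\le2$, no stop occurs, and $\sum_{i\in S_s}\|\beta_i\|^2\ge q-\eta$. It holds wpa 1, and
$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{i\in S_s}(Y_i^{(s)})^2\Big]\le4(1+\eta)^2\,\mathbb E\ell_s+O(s^{-2}).$$
On $\mathcal E$ we also have $\sum_{i\in S_s}Y_i^{(s)}\ge q-\eta-(1+\eta)s\ell_s$.

Let $z=\liminf s\,\mathbb E\mathcal L_s$, which we may assume finite. Apply Cauchy–Schwarz and let $\eta\to0$ to obtain $q(1-z)\le2\sqrt{qz}$. Solving for $z$ gives the claim. ∎

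## D Proof of Theorem 3

Let $Z=[\mathbf y\ X]$. By conjugacy,
$$\Omega^{-1}\mid Z\sim W_{p+1}\big(p+1+\nu+n,\,(I+Z^TZ)^{-1}\big).$$
By (W2), every $\beta$ computed from $Z$ therefore satisfies, conditionally on $Z$,
$$\mathcal L(\beta)\sim\frac{1+\|\beta\|^2+\|\mathbf y-X\beta\|^2}{\chi^2_{n+\nu+1}}.\tag{9}$$

The marginal density of $Z$ is proportional to $\det(I+Z^TZ)^{-(n+p+1+\nu)/2}$, which treats rows and columns symmetrically (Dickey 1967). So we may write $Z=K^{1/2}\Gamma$, where $\Gamma$ has i.i.d. standard normal entries and $K^{-1}\sim W_n(n+\nu)$ is independent of $\Gamma$.

Let $S$ be a feature set that depends only on $\Gamma$, with $|S|<n$. Let $H$ and $A$ be the Gram matrices of the label column and the columns $S$, in $Z$ and in $\Gamma$ respectively. By (W2),
$$H^{-1}\mid\Gamma\sim W_{|S|+1}\big(|S|+1+\nu,\,A^{-1}\big).\tag{10}$$

**Proof of (i).** Take $S$ to be all features. Given $\Gamma$, the matrix $(H/n)^{-1}$ is Wishart with scale $nA^{-1}$. Its Kullback–Leibler divergence from the law of $\Omega^{-1}$ is, wpa 1, at most
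$$Cp\|nA^{-1}-I\|_F^2=O_P(p^3/n).$$
So the laws of $H/n$ and $\Omega$ are at total variation distance $o(1)$, and Theorem 2 applies to the training loss. Since $p/n\to0$, we also have $\|\Omega^{-1/2}(H/n)\Omega^{-1/2}-I\|=o_P(1)$. Training and test losses thus agree within a factor $1+o_P(1)$, uniformly in $\beta$.

**Proof of (ii).** *The support.* Multiplying by $K^{1/2}$ does not change the interpolation constraints. So the interpolator and the pruned support $S$ depend only on $\Gamma$.

Rotate $\mathbb R^n$ so that the label column of $\Gamma$ is $\tau e_1$, with $\tau^2\simeq n$. Let $g\in\mathbb R^p$ be the first row of the feature block, and let $F$ contain its other rows. Let $P$ project onto the row space of $F$, and set $w=(I-P)g$. The interpolator is $\tau w/\|w\|^2$.

The direction $u=w/\|w\|$ is uniform, and $\|w\|^2\simeq p$. The $s$ largest of $p$ squared standard normals have sum $\simeq2s\log(p/s)$. Hence
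$$\|w_S\|^2\simeq2s\log(p/s),\qquad\|u_S\|=o_P(1).$$
Given $F$ and $w$, we have $Pg\sim\mathcal N(0,P)$, so $\mathbb E\|(Pg)_S\|^2\le s$. It follows that $\|g_S\|^2\simeq2s\log(p/s)$.

*The other rows.* We claim that $J=F_S^TF_S$ satisfies $\|J/n-I\|=o_P(1)$. By rotation invariance, given $u$, the matrix $(FF^T)^{-1/2}F$ is a uniform orthonormal frame in $u^\perp$. It therefore has the law of $(F'F'^T)^{-1/2}F'$, where $F'$ has i.i.d. rows $\mathcal N(0,I-uu^T)$.

Since $n/p\to0$, both $FF^T/p$ and $F'F'^T/p$ tend to $I$ in operator norm. The set $S$ is determined by $u$, and $s/n\to0$. So $F_S'^TF_S'/n=I-u_Su_S^T+o_P(1)$, which proves the claim.

*Retraining.* Put
$$\theta=g_S^TJ^{-1}g_S\simeq\frac{2s\log(p/s)}n.$$
We have $A_{SS}=J+g_Sg_S^T$. By the Sherman–Morrison formula, least squares on $\Gamma$ has residual sum of squares $\tau^2/(1+\theta)$ and coefficients
$$\bar\beta=\frac{\tau J^{-1}g_S}{1+\theta},\qquad\|\bar\beta\|^2\simeq\frac{\theta}{(1+\theta)^2}.$$
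By (10) and (W1), the retrained model $\hat\beta$ on $Z$ has residual sum of squares
$$\mathrm{RSS}=\frac{\tau^2}{(1+\theta)\chi^2_{s+1+\nu}}\simeq\frac n{s(1+\theta)}.$$
Given $\Gamma$ and $\mathrm{RSS}$, its law is $\mathcal N(\bar\beta,\mathrm{RSS}\cdot A_{SS}^{-1})$. Since $\operatorname{tr}A_{SS}^{-1}\le(1+o_P(1))s/n$, we get
$$\|\hat\beta\|^2=O_P\big(1/(1+\theta)\big)=o_P(\mathrm{RSS}).$$
Now (9) gives $\mathcal L(\hat\beta)\simeq(1+\mathrm{RSS})/n$, which is (3). ∎
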